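\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Loss}{\operatorname{Loss}}

\begin{document}

\begin{frontmatter}

\title{On Loop Flows and the Number of Contracts Needed in Risk-Averse Stochastic Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a two-stage electricity auction on a lossless DC grid, with a price cap and price-taking single-plant generators whose coherent risk measures have bounded densities. We ask how many financial contracts must be traded for the excess expected dispatch cost of every equilibrium to vanish with the forecast error. If risk measures may differ, the answer is the number of nodes. If generators share a risk measure, one contract per independent loop suffices, so radial grids need none. This count is exact on a class of grids containing the IEEE 14-bus system and a subdivision of every grid, and we determine the answer within a factor of four on all grids. Below our lower bounds, a single market loses a fixed amount in every equilibrium, however the contracts are designed and for every sufficiently small forecast error with a density.
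\end{abstract}

\end{frontmatter}

\section{Introduction}

Inflexible plants must be scheduled before wind and solar output is known. A stochastic auction chooses their pre-commitment setpoints by minimizing the expected cost of fuel and of later adjustments \cite{PZP}. In the stochastic dispatch mechanism of \cite{ZPBB}, all energy is then settled at real-time nodal prices, and risk-neutral generators are content with their setpoints.

Risk-averse generators are not. Cory-Wright and Zakeri \cite{CZ} describe their setpoints, for a fixed real-time dispatch policy, in two extreme cases. In the first, no risk is traded. In the second, there is an Arrow--Debreu security for every scenario, and the equilibrium solves a planner's problem \cite{RS,PFW}. Actual markets lie between these extremes, where much less is known. Equilibria need not be unique \cite{AMS,GLP}, and the value of particular contracts has mainly been assessed numerically \cite{WM,MES,Bertsch}. Recently, H\"ubner \cite{Hubner} proposed choosing a limited list of state-contingent contracts by partitioning the sample space.

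Our starting point is the lower bound in \cite{CZ} on the expected profit of an unhedged risk-averse generator. That bound is proportional to the generator's entire setpoint, and the size of the forecast error does not appear in it. The reason is that a plant sits at a kink of its cost curve, so an arbitrarily small error can move the price by a full deviation cost. Economists have met this effect before. Mandler \cite{Mandler95,Mandler13} shows that earlier production decisions can steer an economy to points where prices are indeterminate. Mailath, Postlewaite and Samuelson \cite{MPS} show that, without forward contracts, sunk investments can make prices unpredictable and outcomes inefficient under arbitrarily little uncertainty.

Better forecasts therefore need not remove the cost of risk aversion. We ask: \textit{How many contracts must be traded before they do?}

\subsection{Contributions and Structure}

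We show that the answer is a property of the transmission grid. Consider a lossless DC grid with $N$ nodes and $\gamma$ independent loops, capped prices, and price-taking single-plant generators whose risk-adjusted probabilities lie between $a$ and $b$ times the true ones. The \emph{loss} of an equilibrium is its expected dispatch cost minus the least possible expected cost. We prove the following.

\begin{enumerate}
\item[(a)] If generators share a risk measure and $\gamma$ explicit \emph{loop contracts} are traded, then every equilibrium satisfies
\[
\text{loss}\ \le\ (b-a)\sum_{n}\operatorname{Cov}(\text{price at }n,\ \text{net demand at }n).
\]
No contract has to hedge the general level of prices. With $N$ nodal forwards, the same bound holds when risk measures differ.

\item[(b)] When risk measures may differ, exactly $N$ contracts are needed to make the loss vanish with the forecast error in every market on the grid. With a shared risk measure, exactly $\gamma$ are needed on cacti, rectangular lattices, the IEEE 14-bus system, and all grids with no two adjacent nodes of degree three or more. On an arbitrary grid the number lies between $h/4$ and $h$, where $h$ is the topological degree of freedom from circuit theory \cite{KK,OIW}.
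\end{enumerate}

The lower bounds use one fixed market for each grid and each of the two cases. They apply to every equilibrium, to every sufficiently small forecast error with a density, and to arbitrary contracts, including nonlinear ones tailored to the market and the error distribution.

That forwards can separate production from risk attitudes is classical \cite{Holthausen}, and our averaging argument is related to the one which excludes sunspots in complete markets \cite{CS}. To our knowledge, the role of loops, the covariance bound and the lower bounds are new. The paper is organized as follows:
\begin{itemize}
\item Section \ref{sec:background} defines the auction and its equilibria.
\item Section \ref{sec:main} gives a three-node example, proves the upper and lower bounds, and compares them.
\end{itemize}

\section{Background}\label{sec:background}

We use the model of \cite{ZPBB,CZ} with one restriction: thermal capacities are certain, and renewable output enters as negative demand which can be spilled at no cost.

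\subsection*{Notation}

A \emph{grid} is a connected simple graph with a set $\mathcal N$ of $N$ nodes, a set $\mathcal E$ of arbitrarily oriented lines, and reactances $z_e>0$. For $v\in\R^{\mathcal N}$ and $e=(m,n)$, put $\nabla_e v=v_n-v_m$. The net inflow to node $n$ under flows $F$ is $\tau_n(F)$, so that $v^\top\tau(F)=\sum_eF_e\nabla_ev$. A \emph{circulation} is a vector $\zeta$ with $\tau(\zeta)=0$. Circulations form a space of dimension $\gamma=|\mathcal E|-N+1$.

A \emph{market} on the grid consists of line limits $K_e>0$, a price cap $L>0$ and finitely many generators. The set $\mathcal F$ contains the flows with $|F_e|\le K_e$ which obey Kirchhoff's voltage law: $\sum_ez_eF_e\zeta_e=0$ for all circulations $\zeta$. Generator $i$ is located at node $j(i)$ and has capacity $G_i$, fuel cost $c_i$ and deviation costs $r_{u,i},r_{v,i}\ge0$. Producing $X$ from the setpoint $y\in[0,G_i]$ costs
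\[
f_i(y,X)=c_iX+r_{u,i}(X-y)_++r_{v,i}(y-X)_+.
\]
Net demand $D$ is an integrable random vector on an atomless probability space $(\Omega,\PP)$. We write $d=\E[D]$ for the forecast and $\sigma=\E\|D-d\|_1$ for the forecast error.

\subsection{Stochastic Dispatch and Loop Prices}

Given setpoints $x$ and realized demand $D$, the system operator (ISO) solves
\begin{align*}
C(x,D)=\min\ &\sum_if_i(x_i,X_i)+L\sum_nS_n\\
\text{s.t. }&\sum_{i:\,j(i)=n}X_i+\tau_n(F)+S_n-Y_n=D_n,\quad\forall n,\qquad[\lambda_n]\\
&0\le X\le G,\quad F\in\mathcal F,\quad S,Y\ge0,
\end{align*}
where $S$ is shortage and $Y$ is spill. We put
\[
\bar C(x)=\E[C(x,D)],\qquad \Loss(x)=\bar C(x)-\min_y\bar C(y).
\]
By linear programming duality, the nodal prices are the maximizers in
\[
C(x,D)=\max_{\lambda\in[0,L]^{\mathcal N}}\Lag(x,\lambda,D),\qquad
\Lag(x,\lambda,D)=\lambda^\top D-\sum_i\Pi_i(x_i,\lambda_{j(i)})-\Pi_0(\lambda).
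\]
Here $\Pi_0(\lambda)=\max_{F\in\mathcal F}\lambda^\top\tau(F)$ is the congestion rent, and
\begin{equation}\label{eq:profit}
\Pi_i(y,p)=\max_{0\le X\le G_i}\{pX-f_i(y,X)\}
=y\max\{p-c_i,-r_{v,i}\}+(G_i-y)(p-c_i-r_{u,i})_+
\end{equation}
is generator $i$'s profit. At the nodal prices, any optimal dispatch attains these maxima. Sums over $i$ always range over generators only.

The function $C(x,\cdot)$ is convex, with subgradients in $[0,L]^{\mathcal N}$. Hence
\begin{equation}\label{eq:jensen}
C(x,d)\le\bar C(x)\le C(x,d)+L\sigma/2.
\end{equation}
In particular, conventional dispatch, which minimizes $C(\cdot,d)$, has loss at most $L\sigma/2$.

Dualizing the voltage law gives
\begin{equation}\label{eq:rent}
\Pi_0(\lambda)=\min_{\zeta:\,\tau(\zeta)=0}\ \sum_eK_e\,|\nabla_e\lambda-z_e\zeta_e|.
\end{equation}
Let $\zeta=\zeta(\lambda)$ be the minimizer of least Euclidean norm, a bounded Borel function on $[0,L]^{\mathcal N}$. We call $\zeta_e$ the \emph{loop price} of line $e$. The shadow price of its limit is $\mu_e=\nabla_e\lambda-z_e\zeta_e$, which vanishes if an optimal flow has $|F_e|<K_e$. Thus a contract paying $z_e\zeta_e$ is a financial transmission right across the line \cite{Hogan} minus a flowgate right on it \cite{CP}.

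\begin{lemma}\label{lem:finite}
There is a finite set $\Lambda$ such that, if $D$ has a density, then for each $x$ the price vector is almost surely unique and belongs to $\Lambda$. The set depends only on the grid, the line limits, $L$, and the numbers $c_i-r_{v,i}$ and $c_i+r_{u,i}$.
\end{lemma}

\begin{proof}
Prices are subgradients of $C(x,\cdot)$, which is differentiable almost everywhere. By \eqref{eq:profit}, and since $\Pi_0$ is the support function of a polytope, the listed data determine a finite cover of $[0,L]^{\mathcal N}$ by polytopes contained in it, on each of which $\Lag(x,\cdot,D)$ is affine. A unique maximizer is a vertex of one of these polytopes.
\end{proof}

\subsection{Risk-Averse Equilibrium With a Menu of Contracts}

The generators trade contracts with the ISO, which has index $0$ and represents the rest of the system. The combined position of consumers, renewables and the grid is
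\[
Z_0=-\sum_i\lambda_{j(i)}X_i-L\sum_nS_n.
\]
We write coherent risk measures \cite{Artzner} as risk-adjusted values, which agents maximize. The following assumption is in force throughout.

\begin{assumption}\label{ass:risk}
Each agent $i$, including the ISO, values an integrable payoff $Z$ at $R_i(Z)=\min_{Q\in\mathcal D_i}\E_Q[Z]$. The densities of the probability measures in $\mathcal D_i$ form a non-empty, convex, weak$^*$ closed set and satisfy $a\le dQ/d\PP\le b$, where $0\le a\le1\le b<\infty$.
\end{assumption}

For example, let $\mathrm{CVaR}_\beta$ be the mean of the worst $\beta$-fraction of outcomes. Then $(1-t)\E+t\,\mathrm{CVaR}_\beta$ has $b-a=t/\beta$. Singleton sets $\mathcal D_i$ describe agents with differing beliefs. Every $R_i$ is superadditive and $b$-Lipschitz on $L^1$.

We call $R$ \emph{$\kappa$-averse} if $R(Z)\le\E[Z]-\kappa\,\E|Z-\E Z|$ for all $Z$. Every law-invariant $R$ other than $\E$ is $\kappa$-averse for some $\kappa>0$. Indeed, Kusuoka's theorem \cite{Kusuoka} provides a set $\mathcal M$ of probability measures on $(0,1]$ such that, for bounded $Z$,
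\begin{equation}\label{eq:kusuoka}
\E[Z]-R(Z)=\sup_{\nu\in\mathcal M}\int\min_{s\in\R}\E\Big[(Z-s)_++\tfrac{1-\beta}{\beta}(s-Z)_+\Big]\,\nu(d\beta).
\end{equation}
The integrand is at least $\frac12(1-\beta)\E|Z-\E Z|$, and some $\nu$ is not concentrated at $1$. The resulting inequality extends to $L^1$ by continuity.

A \emph{menu} is a list of integrable payoffs $\phi_1,\dots,\phi_k$, which may depend in any way on the scenario and on market outcomes. It is \emph{price-contingent} if each $\phi_l$ is a bounded Borel function of $\lambda$. At contract prices $q_1,\dots,q_k$, the net payoffs of portfolios form the linear space $\mathcal H$ spanned by the $\phi_l-q_l$.

\begin{definition}
An \emph{equilibrium} consists of setpoints $x$, a random dispatch $(X,F,S,Y)$, random prices $\lambda$, contract prices $q$ and portfolios $W_i\in\mathcal H$ such that:
\begin{enumerate}
\item[(E1)] the dispatch and $\lambda$ are almost surely primal and dual optimal for $C(x,D)$;
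\item[(E2)] for each generator, $(x_i,W_i)$ maximizes $R_i(\Pi_i(y,\lambda_{j(i)})+W)$ over $y\in[0,G_i]$, $W\in\mathcal H$;
\item[(E3)] $W_0=-\sum_iW_i$ maximizes $R_0(Z_0+W)$ over $W\in\mathcal H$.
\end{enumerate}
\end{definition}

The empty menu gives the auction without risk trading of \cite{CZ}. Our bounds concern all equilibria, and the next result shows that they are not vacuous.

\begin{proposition}\label{prop:exist}
An equilibrium exists if $D$ has a density, the menu is price-contingent, the generators' risk measures are law invariant, and the ISO is risk neutral.
\end{proposition}

\begin{proof}
See \ref{app:exist}.
\end{proof}

\section{Risk-Averse Stochastic Auctions With Few Contracts}\label{sec:main}

\subsection{A Single Loop Without Risk Trading}\label{sec:example}

Consider a triangle with equal reactances and $L=1000$. Line $(1,2)$ has limit $10$. The generators at nodes $1$ and $2$ have capacity $100$, fuel costs $26$ and $66$, and all deviation costs equal to $10$. The generator at node $3$ has fuel cost $50$ and no deviation costs. Its capacity and the other two line limits are large enough never to bind. Let $d=(0,30,300)$, and let $D$ have any density with this mean and $\|D-d\|_\infty\le1$. All generators use $\mathrm{CVaR}_{1/2}$, and there are no contracts.

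Only line $(1,2)$ can be congested, so $\lambda_1+\lambda_2=2\lambda_3$. As $\lambda_3\le50$, all prices are below the cap. Hence there is no shortage, generator $3$ runs, and $\lambda=(t,100-t,50)$ for some $t$. By \eqref{eq:profit}, $\Lag$ is affine in $t$ on $[24,36]$. Prices are almost surely unique, so almost surely $\lambda_1\le24$ or $\lambda_2\le64$.

One of these events has probability at least $1/2$, and on it the corresponding generator earns at most $-2x_i$. A zero setpoint guarantees a nonnegative profit. Therefore $x_1=0$ or $x_2=0$ in every equilibrium. Evaluating $\Lag$ at $t=36$ in the first case, and at $t=24$ in the second, gives $C(x,d)\ge16{,}500$. Running both generators at capacity is feasible at the forecast and costs $15{,}700$. By \eqref{eq:jensen}, every equilibrium has
\[
\Loss(x)\ge800-500\sigma,
\]
whereas conventional dispatch loses at most $500\sigma$. The two plants are profitable together, but the loop makes their prices move in opposite directions, and each owner plans for its own bad case.

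\subsection{Contracts Which Suffice}

\begin{definition}
A menu \emph{covers the grid} if, for every line $e$, at least one of the price difference $\nabla_e\lambda$ and the loop price $\zeta_e$ is a linear combination of its payoffs.
\end{definition}

A circulation is determined by its values off a spanning tree. Hence the $\gamma$ \emph{loop contracts} which pay these values of $\zeta$ cover the grid. The $N$ \emph{nodal forwards}, which pay $\lambda_n$, also cover it.

The two constructions can be mixed. Partition the nodes into $s$ connected zones, joined by $t$ tie lines. The price differences inside zones are spanned by $N-s$ contracts. The loop prices of the tie lines form a circulation of the multigraph obtained by contracting the zones, so they are spanned by $t-s+1$ contracts. Thus the grid is covered by a price-contingent menu of size
\begin{equation}\label{eq:h}
h=\min_{\text{partitions}}(N+t-2s+1)\le\min\{\gamma,N-1\}.
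\end{equation}
This is the topological degree of freedom of the grid, the least number of variables in a mixed node-and-loop analysis of an electrical circuit \cite{KK,OIW}.

Write $\hat R_i(Z)=\sup_{W\in\mathcal H}R_i(Z+W)$ for generator $i$'s value of $Z$ after hedging.

\begin{theorem}\label{thm:upper}
If the menu covers the grid, then every equilibrium satisfies
\[
\Loss(x)\le(b-a)\,\Gamma+\Delta,
\]
where
\[
\Gamma=\sum_n\operatorname{Cov}(\lambda_n,D_n)\le\frac{L\sigma}{2},\qquad
\Delta=\sum_iG_i\,\big|\hat R_i(\lambda_{j(i)})-\hat R_1(\lambda_{j(i)})\big|.
\]
Moreover, $\Delta=0$ if the generators share a risk measure or the menu contains all nodal forwards.
\end{theorem}

The proof replaces each nodal price by a certainty equivalent. Different nodes use different worst-case measures, so the resulting vector need not be an average of price vectors. However, the grid can be examined one line at a time, and for a single line an intermediate measure is always available.

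\begin{proof}
The last assertion is immediate, since $\hat R_i(\lambda_n)$ equals the forward price when $\lambda_n$ is traded. Also $\Gamma=\E[(\lambda-\frac L2\mathbf 1)^\top(D-d)]\le L\sigma/2$. For the main inequality we may assume $a<1$, as the case $a=1$ follows by taking a limit.

\emph{Step 1: certainty equivalents.} The set $\mathcal D_i$ is weak$^*$ compact. By the minimax theorem, $\hat R_i(Z)$ is the minimum of $\E_Q[Z]$ over those $Q\in\mathcal D_i$ with $\E_Q[\phi]=q$. Such measures exist, because the maximum in (E2) is finite. Write each of them as $a\PP+(1-a)Q'$, and let $\mathcal D_i'$ be the resulting convex set of probability measures $Q'$. Then
\[
\hat R_i(Z)=a\E[Z]+(1-a)\min_{Q\in\mathcal D_i'}\E_Q[Z].
\]
All measures in $\mathcal D_i'$ give the same expectation to each contract, and
\begin{equation}\label{eq:density}
(1-a)\E_Q[Z]\le(b-a)\E[Z]\qquad\text{for }Q\in\mathcal D_i',\ Z\ge0.
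\end{equation}
Put
\[
p_i=\min_{Q\in\mathcal D_i'}\E_Q[\lambda_{j(i)}],\qquad \pi_n=\min_{Q\in\mathcal D_1'}\E_Q[\lambda_n],
\]
and let $Q_n$ attain the second minimum. Then $\pi\in[0,L]^{\mathcal N}$ and $\Delta=(1-a)\sum_iG_i|p_i-\pi_{j(i)}|$.

Let $(\bar X,\bar F,\bar S,\bar Y)$ be optimal for $C(x,d)$. For any setpoints $y$ and any $v\in[0,L]^{\mathcal N}$, the balance equations give
\begin{equation}\label{eq:gap}
C(x,d)-\Lag(y,v,d)=\sum_iu_i(y_i,v_{j(i)})+u_0(v),
\end{equation}
where
\begin{align*}
u_i(y_i,p)&=\Pi_i(y_i,p)-p\bar X_i+f_i(x_i,\bar X_i),\\
u_0(v)&=\Pi_0(v)-v^\top\tau(\bar F)+\sum_n\big[(L-v_n)\bar S_n+v_n\bar Y_n\big].
\end{align*}
Note that $u_i(x_i,\cdot)\ge0$ and that $u_i(y_i,\cdot)$ is $G_i$-Lipschitz.

\emph{Step 2: the generators.} The function $\Pi_i(y_i,\cdot)$ is convex and nondecreasing, so Jensen's inequality gives
\[
\hat R_i(\Pi_i(y_i,\lambda_{j(i)}))\ge a\E[\Pi_i(y_i,\lambda_{j(i)})]+(1-a)\Pi_i(y_i,p_i).
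\]
Using the measure which attains $p_i$, together with \eqref{eq:density}, gives
\[
\hat R_i(\Pi_i(x_i,\lambda_{j(i)}))\le a\E[\Pi_i(x_i,\lambda_{j(i)})]+(1-a)\big(p_i\bar X_i-f_i(x_i,\bar X_i)\big)+(b-a)\E[u_i(x_i,\lambda_{j(i)})].
\]
By (E2), the first left-hand side is at most the second. Summing over $i$, and replacing $p_i$ by $\pi_{j(i)}$ at a total cost of at most $\Delta$, we obtain
\begin{equation}\label{eq:gen}
a\E[\Lag(x,\lambda,D)-\Lag(y,\lambda,D)]+(1-a)\sum_iu_i(y_i,\pi_{j(i)})
\le(b-a)\sum_i\E[u_i(x_i,\lambda_{j(i)})]+\Delta.
\end{equation}

\emph{Step 3: the grid.} Fix $Q_*\in\mathcal D_1'$. Then $\bar\zeta=\E_{Q_*}[\zeta]$ is a circulation. Put $\bar\mu_e=\nabla_e\pi-z_e\bar\zeta_e$. For a line $e=(m,n)$, the definition of $\pi$ gives
\[
\E_{Q_n}[\nabla_e\lambda]\le\nabla_e\pi\le\E_{Q_m}[\nabla_e\lambda].
\]
Hence $\nabla_e\pi=\E_{Q_e}[\nabla_e\lambda]$ for some $Q_e\in\mathcal D_1'$. If the menu spans $\nabla_e\lambda$, we may take $Q_e=Q_*$. If it spans $\zeta_e$, then $\E_{Q_e}[\zeta_e]=\bar\zeta_e$. In both cases
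\[
\bar\mu_e=\E_{Q_e}[\mu_e].
\]
The function $\chi_e(s)=K_e|s|-\bar F_es$ is convex and nonnegative. By \eqref{eq:rent} and the voltage law for $\bar F$,
\[
\Pi_0(\pi)-\pi^\top\tau(\bar F)\le\sum_e\chi_e(\bar\mu_e),\qquad
\Pi_0(\lambda)-\lambda^\top\tau(\bar F)=\sum_e\chi_e(\mu_e).
\]
Jensen's inequality and \eqref{eq:density} give $(1-a)\chi_e(\bar\mu_e)\le(b-a)\E[\chi_e(\mu_e)]$. The term of $u_0$ belonging to node $n$ is affine and nonnegative, and is treated in the same way using $Q_n$. Therefore
\begin{equation}\label{eq:grid}
(1-a)u_0(\pi)\le(b-a)\E[u_0(\lambda)].
\end{equation}

\emph{Step 4: summation.} Adding \eqref{eq:gen} and \eqref{eq:grid} and using \eqref{eq:gap},
\begin{multline*}
a\E[\Lag(x,\lambda,D)-\Lag(y,\lambda,D)]+(1-a)\big[C(x,d)-\Lag(y,\pi,d)\big]\\
\le(b-a)\E[C(x,d)-\Lag(x,\lambda,d)]+\Delta.
\end{multline*}
By (E1), $\E[\Lag(x,\lambda,D)]=\bar C(x)$ and $\E[\Lag(x,\lambda,d)]=\bar C(x)-\Gamma$. By weak duality, both $\E[\Lag(y,\lambda,D)]$ and $\Lag(y,\pi,d)=\E[\Lag(y,\pi,D)]$ are at most $\bar C(y)$. With $J=\bar C(x)-C(x,d)\ge0$, it follows that
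\[
\bar C(x)-\bar C(y)\le(1-a)J+(b-a)(\Gamma-J)+\Delta\le(b-a)\Gamma+\Delta.\qedhere
\]
\end{proof}

The quantity $\Gamma$ is the expected value of forecast errors at real-time prices, so it can be estimated from settlement data. The proof does not use (E3), and therefore applies however the contracts are priced. In Section \ref{sec:example}, one loop contract reduces the loss to at most $1000\sigma$.

\begin{remark}
The order $\sigma$ cannot be improved. Take one node, $L=4$, and one large $\mathrm{CVaR}_{1/2}$ generator with $c=2$ and $r_u=r_v=1$. Let $D$ be uniform on $[d-2\sigma,d+2\sigma]\subset(0,\infty)$. The empty menu covers this grid. The lower quartile of $D$ is an equilibrium setpoint, the median is optimal, and the loss is $\sigma/4$.
\end{remark}

\subsection{Contracts Which Are Needed}

The lower bound rests on a second grid parameter.

\begin{definition}
A \emph{layering} is an ordered partition $V_1,\dots,V_s$ of the nodes such that $V_1=\{o\}$ is a single node, each layer induces a connected subgraph, and every node other than $o$ has a neighbour in an earlier layer. Let $\ell$ be the largest value of $N-s$ over all layerings.
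\end{definition}

\begin{theorem}\label{thm:lower}
Fix a grid, $\kappa>0$, and the bound $b$ in Assumption \ref{ass:risk}. Consider either of the following cases.
\begin{enumerate}
\item[(i)] $k=\ell\ge1$. There is one generator at each node, all generators are $\kappa$-averse, and $R_0\le\E$.
\item[(ii)] $k=N$. Each node has one $\kappa$-averse generator and one risk-neutral generator.
\end{enumerate}
Then there are a market on the grid, a vector $d^*$ and a number $\varepsilon>0$ with the following property. For all risk measures as described, every $D$ with a density and $\E\|D-d^*\|_1\le\varepsilon$, and every menu of fewer than $k$ contracts, every equilibrium has $\Loss(x)\ge\varepsilon$.
\end{theorem}

In case (i) all agents may have the same risk measure. We build a market in which efficient generators earn almost nothing in total, so that each must be almost perfectly hedged. The next lemma supplies the capacities which make their price risks cancel.

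Let $\mathcal E^*$ be a forest and $o$ a node. For a vector $\mu$ supported on $\mathcal E^*$, let $v(\mu)$ be the unique $v$ with $v_o=0$ for which $((\nabla_ev-\mu_e)/z_e)_e$ is a circulation. Equivalently, $v$ solves the Laplacian system
\begin{equation}\label{eq:laplace}
\sum_{e=\{n,m\}}\frac{v_n-v_m}{z_e}=\tau_n\big((\mu_e/z_e)_e\big)\quad\forall n,\qquad v_o=0.
\end{equation}
A forest supports no nonzero circulation, so $\mu\mapsto v(\mu)$ is injective. Its image $U$ has dimension $|\mathcal E^*|$.

\begin{lemma}\label{lem:positive}
Take a layering with $N-s=\ell$, and let $\mathcal E^*$ consist of a spanning tree of each layer. Then $\dim U=\ell$, and some strictly positive vector $g$ with $g_o=1$ is orthogonal to $U$.
\end{lemma}

\begin{proof}
The forest has $N-s$ lines. By Stiemke's theorem of the alternative, it suffices to show that any nonnegative $v\in U$ is zero. Sum \eqref{eq:laplace} over a layer on which $v$ vanishes. The right-hand sides sum to zero, since no line of $\mathcal E^*$ leaves the layer. The terms on the left are all nonpositive. Hence $v$ vanishes at every neighbour of the layer. Starting from $V_1=\{o\}$, induction gives $v=0$.
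\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the market.} In case (i), take $\mathcal E^*$, $o$ and $g$ from Lemma \ref{lem:positive}. In case (ii), let $\mathcal E^*$ be a spanning tree, $o$ any node and $g=\mathbf 1$. Choose distinct nodal angles $\theta_n$ and orient the lines so that $F_e^*=\nabla_e\theta/z_e>0$. Set $K_e=F_e^*$ on $\mathcal E^*$ and $K_e=2F_e^*$ elsewhere. Put $L=4$ and $d^*=g+\tau(F^*)$.

For each generator, the pair $(c_i-r_{v,i},\,c_i+r_{u,i})$ will be $(1,3)$, except that in case (i) it is $(2,2)$ at node $o$. This already fixes the finite set $\Lambda$ of Lemma \ref{lem:finite}.

Consider the vectors $\pi=t\mathbf 1+v(\mu^*)\in(1,3)^{\mathcal N}$ with $\mu^*>0$ on $\mathcal E^*$, where $t=2$ in case (i) and $t$ is free in case (ii). They form a non-empty relatively open subset of an affine space of dimension $k$. Finitely many affine spaces of smaller dimension cannot cover this set, so we may fix $\pi$ such that
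\begin{equation}\label{eq:generic}
\pi\text{ is not in the affine hull of any $k$ or fewer points of }\Lambda.
\end{equation}
By \eqref{eq:rent}, $\Pi_0(\pi)\le\sum_eK_e\mu_e^*=\pi^\top\tau(F^*)$, so $F^*$ attains $\Pi_0(\pi)$.

Let $\eta>0$ be small. The $\kappa$-averse generator at node $n$ has capacity $g_n$ and fuel cost $\pi_n-\eta$. The exception is node $o$ in case (i), where it has capacity $2$ and fuel cost $\pi_o=2$. In case (ii), the risk-neutral generator at $n$ has capacity $1$ and fuel cost $\pi_n+\eta$. Deviation costs are determined by the pairs above. Let $X^*$ assign output $g_n$ to the $\kappa$-averse generator at $n$, and zero to risk-neutral generators.

We claim that $\varepsilon=\eta^2$ works for all sufficiently small $\eta$. If not, there is a sequence $\eta\to0$ with admissible risk measures, demands and menus, and equilibria having $\Loss(x)<\eta^2$. Limits below are taken along this sequence, and limits of random variables are in $L^1$.

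\emph{Step 2: the dispatch converges.} The balance equations give
\begin{align*}
C(x,D)-c^\top X^*-\pi^\top(D-d^*)={}&\sum_i(c_i-\pi_{j(i)})(X_i-X_i^*)+\sum_i\big[f_i(x_i,X_i)-c_iX_i\big]\\
&+\pi^\top\tau(F^*-F)+\sum_n\big[(L-\pi_n)S_n+\pi_nY_n\big].
\end{align*}
Every term on the right is nonnegative. Since $\bar C(X^*)\le c^\top X^*+L\eta^2$, the left-hand side has expectation at most $(1+2L)\eta^2$. Each term of the first sum equals $\eta|X_i-X_i^*|$, apart from that of the exceptional generator.

It follows that $S$, $Y$ and all deviation costs tend to zero, and that $X\to X^*$; for the exceptional generator this follows from total energy balance. Flows are a linear function of net injections, so $F\to F^*$. As prices are bounded, the profits $Z_i=\Pi_i(x_i,\lambda_{j(i)})$ satisfy
\begin{equation}\label{eq:Z}
Z_i-X_i^*(\lambda_{j(i)}-\pi_{j(i)})\to0.
\end{equation}

\emph{Step 3: there is no room for a risk premium.} Index the $\kappa$-averse generators by their nodes and let $T_n=Z_n+W_n$. We show that
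\begin{equation}\label{eq:noprofit}
\limsup\ \sum_n\E[T_n]\le0.
\end{equation}
In case (i), with probability tending to one, $0<X_o<2$ and no line outside $\mathcal E^*$ is at its limit. On this event $\lambda_o=2$ and $\mu$ is supported on $\mathcal E^*$. Thus $\lambda-\pi\in U$ and $g^\top(\lambda-\pi)=0$. Consequently $\sum_nZ_n\to0$, and the ISO's position $Z_0$ tends to the constant $-g^\top\pi$. By (E3),
\[
\E[Z_0+W_0]\ge R_0(Z_0+W_0)\ge R_0(Z_0)\ge\E[Z_0]-b\,\E|Z_0-\E Z_0|.
\]
Hence $\sum_n\E[W_n]=-\E[W_0]\le o(1)$, which gives \eqref{eq:noprofit}.

In case (ii), (E2) for a risk-neutral generator forces $\E[W]=0$ on $\mathcal H$. By \eqref{eq:Z}, the expected profit of the risk-neutral generator at $n$ tends to zero. It could earn at least $\E[\lambda_n]-\pi_n-\eta$ by committing its capacity. Thus $\E[\lambda_n]\le\pi_n+o(1)$, and \eqref{eq:Z} again gives \eqref{eq:noprofit}.

A generator can secure a nonnegative payoff by choosing $y=0$ and $W=0$. Therefore
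\[
0\le R_n(T_n)\le\E[T_n]-\kappa\,\E|T_n-\E T_n|.
\]
Together with \eqref{eq:noprofit}, this implies $T_n\to0$ for every $n$. By \eqref{eq:Z}, the portfolios $H_n=-W_n/g_n\in\mathcal H$ form a random vector $H$ with
\begin{equation}\label{eq:hedge}
H-(\lambda-\pi)\to0.
\end{equation}

\emph{Step 4: hedging with too few contracts creates an arbitrage.} The vector $H$ is a linear image of $\phi-q$, so it takes its values in a subspace of $\R^{\mathcal N}$ of dimension $k-1$. Pass to a subsequence along which these subspaces converge to a subspace $M$ of that dimension, and the law of $\lambda$ on $\Lambda$ converges. Let $\Lambda_0$ be the support of the limiting law.

Each point of $\Lambda_0$ eventually has probability bounded away from zero, so \eqref{eq:hedge} implies $\Lambda_0\subseteq\pi+M$. The affine hull of $\Lambda_0$ is therefore spanned by at most $k$ points of $\Lambda$. By \eqref{eq:generic}, it does not contain $\pi$. Hence there is a vector $w$ with $w^\top(v-\pi)=1$ for all $v\in\Lambda_0$.

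Since $\PP(\lambda\in\Lambda_0)\to1$, the portfolio $w^\top H\in\mathcal H$ tends to the constant $1$. Thus $R_n(w^\top H)>0$ eventually. By superadditivity, generator $n$ strictly gains by adding this portfolio to $W_n$, contradicting (E2).
\end{proof}

The theorem does not require $\E[D]=d^*$, so the loss persists on an open set of forecasts. By \eqref{eq:jensen}, each of these equilibria is more costly than conventional dispatch once $\sigma<2\varepsilon/L$.

\subsection{The Number of Contracts}

It remains to compare the two grid parameters.

\begin{proposition}\label{prop:graph}
Every grid satisfies $h\le4\ell$. Moreover, $\ell=\gamma$ for
\begin{enumerate}
\item[(a)] grids in which no two nodes of degree at least three are adjacent;
\item[(b)] cacti, that is, grids in which no line lies on two cycles;
\item[(c)] rectangular lattices;
\item[(d)] the IEEE 14-bus system.
\end{enumerate}
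\end{proposition}

\begin{proof}
See \ref{app:graph}.
\end{proof}

Call a menu \emph{adequate} for a market and a choice of risk measures if the supremum of the loss, over all $D$ with $\sigma\le s$ and all their equilibria, tends to zero as $s\to0$. Let $k_{\rm all}$ be the least $k$ such that every market on the grid has a price-contingent menu of at most $k$ contracts which is adequate for all risk measures. Define $k_{\rm com}$ in the same way, requiring adequacy only when the generators have a common risk measure.

\begin{theorem}\label{thm:count}
Under Assumption \ref{ass:risk}, every grid satisfies
\[
k_{\rm all}=N,\qquad \frac h4\le\ell\le k_{\rm com}\le h\le\min\{\gamma,N-1\}.
\]
In particular, $k_{\rm com}=0$ if and only if the grid is a tree, and $k_{\rm com}=\gamma$ for the grids listed in Proposition \ref{prop:graph}, whatever their reactances.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and \eqref{eq:h}. For the lower bounds, use the markets of Theorem \ref{thm:lower}, with a risk-neutral ISO and $\mathrm{CVaR}_{1/2}$ for the risk-averse generators. Let $D$ have a density, mean $d^*$ and arbitrarily small $\sigma$. An equilibrium exists by Proposition \ref{prop:exist}. If the menu has fewer than $\ell$, respectively $N$, contracts, its loss is at least $\varepsilon$. The remaining claims follow from Proposition \ref{prop:graph} and the fact that $h=0$ only for trees.
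\end{proof}

Placing an intermediate node on every line leaves $\gamma$ unchanged and produces a grid of type (a). So if plants and loads may connect along the lines, the answer with a common risk measure is exactly one contract per loop, for every topology. The IEEE 14-bus grid needs $7$ contracts with a common risk measure and $14$ otherwise.

\begin{remark}
Our loss measures the efficiency of dispatch, and does not count the discomfort of agents who are left holding risk. One could instead use the risk-adjusted system cost $\max_{Q\in\mathcal D}\E_Q[C(x,D)]$ minimized by the complete market in \cite{CZ}. For densities bounded by $b$, this differs from $C(x,d)$ by at most $bL\sigma$, uniformly in $x$. Theorem \ref{thm:count} is therefore the same under that criterion.
\end{remark}

\section{Conclusion}

Deviation costs keep real-time prices risky even when forecasts are nearly exact. In the model studied here, whether this risk has a lasting effect on dispatch depends on the grid. A common risk measure causes only a vanishing loss on a radial grid, while any loop permits a loss which better forecasts do not remove. One contract per loop always removes it, and one forward per node does so when risk measures differ. The second count is exact on every grid and the first on the classes identified above. On other grids we have determined $k_{\rm com}$ only within a factor of four, and its exact value remains open.

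\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Let $p(x)$ be the law of the price vector on $\Lambda$ at setpoints $x$. For almost every $D$, the maximizer of $\Lag(x,\cdot,D)$ over the finite set $\Lambda$ is unique, and so is unchanged by small changes in $x$. By dominated convergence, $p(\cdot)$ is continuous.

Fix a generator $i$. For a law $p$ and a function $f$ on $\Lambda$, let $\delta_p(f)=\E[f(\lambda)]-R_i(f(\lambda))$, where $\lambda$ has law $p$. This is well defined by law invariance. It is convex in $f$, and it is jointly continuous because $R_i$ is Lipschitz on $L^1$ and nearby laws can be coupled. Put
\[
\psi_i(y,p)=\inf_{w\in\R^k}\delta_p\big(\Pi_i(y,\cdot)+w^\top\phi\big).
\]
The infimum is attained. Indeed, either $\delta_p=0$, or $R_i$ is $\kappa$-averse for some $\kappa>0$ and $\delta_p$ is coercive on functions on the support of $p$, modulo constants.

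By \eqref{eq:profit}, $\Pi_i$ is affine in $y$. Hence $\psi_i$ is convex in $y$, and Lipschitz in $y$ uniformly in $p$. As an infimum of continuous functions, it is upper semicontinuous in $p$. If $p'\ge(1-\epsilon)p$ componentwise, then \eqref{eq:kusuoka} gives $\delta_{p'}\ge(1-\epsilon)\delta_p$, because the random variable inside the expectation there is nonnegative. Thus $\psi_i$ is also lower semicontinuous in $p$, and so is jointly continuous.

Price each contract at its expectation under $p(x)$, so that (E3) holds for any portfolios. After optimal hedging, generator $i$ values the setpoint $y$ at
\[
\E_{p(x)}[\Pi_i(y,\lambda_{j(i)})]-\psi_i(y,p(x)).
\]
This is continuous in $(x,y)$ and concave in $y$. Kakutani's theorem gives a vector $x$ whose components maximize these values. Together with optimal hedges and a measurable optimal dispatch, it forms an equilibrium. \qed

\subsection{Proof of Proposition \ref{prop:graph}}\label{app:graph}

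List the nodes greedily, starting from any node $o$. If some unlisted node has at least two listed neighbours, list it next and call it \emph{closing}. Otherwise, list a node with exactly one listed neighbour. Let $A$ be the set of closing nodes.

Cut the list into zones, beginning a new zone at each non-closing node. Just before a zone begins, every unlisted node has at most one listed neighbour. So each node has at most one neighbour in earlier zones, and there are at most $N-1$ tie lines. It also follows that each closing node has an earlier neighbour in its own zone, so the zones are connected. There are $N-|A|$ zones, and \eqref{eq:h} gives $h\le2|A|$.

For $n\in A$, let $\alpha(n)$ be its second neighbour in the list. Since $\alpha(n)$ precedes $n$, we can colour the nodes with two colours so that $n$ and $\alpha(n)$ always differ. Let $I$ be the larger colour class of $A$. Then $\alpha(n)\notin I$ for $n\in I$. For each $m\notin I$, form the connected layer
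\[
\{m\}\cup\{n\in I:\alpha(n)=m\},
\]
and order the layers by the position of $m$. The first layer is $\{o\}$, and no node has moved later in the list. Each $m\notin I$ other than $o$ therefore has a neighbour in an earlier layer. So does each $n\in I$, because its first neighbour precedes $\alpha(n)$. This is a layering, and $\ell\ge|I|\ge|A|/2\ge h/4$.

A layering with $s$ layers has at least $N-s$ lines inside layers and at least $N-1$ lines between them. Hence $\ell\le\gamma$, and it remains to exhibit layerings with $N-s=\gamma$.

(a) Take a spanning tree. Each of the $\gamma$ other lines has an endpoint of degree two, which is a leaf of the tree. Choose one such endpoint for each line. The chosen nodes are distinct and pairwise non-adjacent, and deleting them leaves a tree. List the nodes of this tree as singleton layers, each after the first being adjacent to an earlier one. Add each chosen node to the layer of the later of its two neighbours.

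(b) Add the blocks of the cactus one at a time, working outwards from a root. A bridge contributes a singleton layer. A cycle $n_0,n_1,\dots,n_r$ entered at $n_0$ contributes the singletons $n_1,\dots,n_{r-2}$, followed by the layer $\{n_{r-1},n_r\}$.

(c) List the first row as singletons, and take each further row as one layer.

(d) In the standard numbering, take
\[
\{2\},\ \{1,3,4,5\},\ \{7,9\},\ \{8\},\ \{6\},\ \{12,13,14\},\ \{10,11\}.
\]
The grid has $14$ nodes and $20$ lines, so $N-s=7=\gamma$. \qed

\end{document}
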